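# A Short Proof of Todorov's Theorem on the Solvability of Linear Vector Semi-Infinite Problems

Claude

*Autonomous unpublished manuscript*

Linear vector problems with $N$ variables, $l$ objectives and constraints depending continuously on a point of a compact Hausdorff space $T$ are considered. Todorov proved that, if $|T|\ge N$, the set of problems with a properly minimal point has a nonempty interior, which is dense in the set of problems with a weakly minimal point. A short self-contained proof is given. It needs only $|T|+l\ge N+1$, and this condition cannot be weakened.

## 0. Introduction

In [1] M. Todorov compared three notions of solvability for linear vector semi-infinite problems. This note gives a simpler proof of his main theorem. We begin with the setting.

Let $N,l\ge1$, and let $T$ be a nonempty compact Hausdorff space with $|T|$ points (possibly $|T|=\infty$). A *problem* is a triple $\sigma=(B,b,P)$ consisting of continuous maps $B:T\to R^N$, $b:T\to R$ and a list $P=(p_1,\dots,p_l)$ of vectors in $R^N$. The problems form a Banach space $\theta$ with norm $\|B\|_\infty+\|b\|_\infty+\max_i\|p_i\|$. The objectives $\langle p_i,x\rangle$ are to be minimized over

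$$Z(\sigma)=\{x\in R^N:\langle B(t),x\rangle\le b(t)\text{ for all }t\in T\}.$$

**0.1. Definition.** A point $x_0\in Z(\sigma)$ is *minimal* if, whenever $x\in Z(\sigma)$ and $\langle p_i,x-x_0\rangle<0$, there is an index $j$ with $\langle p_j,x-x_0\rangle>0$.

**0.2. Definition** (Geoffrion [2]). A minimal point $x_0$ is *properly minimal* if, for some $M>0$ independent of $x$ and $i$, this index $j$ can always be chosen so that $\langle p_i,x_0-x\rangle\le M\langle p_j,x-x_0\rangle$.

**0.3. Definition.** A point $x_0\in Z(\sigma)$ is *weakly minimal* if no $x\in Z(\sigma)$ satisfies $\langle p_i,x-x_0\rangle<0$ for all $i$.

Write $LM$, $LP$ and $LW$ for the sets of problems having a minimal, a properly minimal and a weakly minimal point, respectively. Theorem 2.4 of [1] asserts that, when $|T|\ge N$,

$$\emptyset\ne\operatorname{int}LP\subset LP\subset LM\subset LW\subset\overline{\operatorname{int}LP}.$$

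The proof in [1], which is the only earlier one known to us, compares the cone of the objectives with the conjugate of the recession cone. It imports a scalar existence theorem from [3], a density theorem from [4], and the scalarization theorem for weakly and properly minimal points. It then requires a criterion for interior points of $LP$, coordinated perturbations of $B$ and $P$, and a separate example to show that $\operatorname{int}LP\neq\emptyset$.

We keep the outline of [1]: a necessary condition, a sufficient condition, and a perturbation leading from one to the other. The simplification comes from putting the vectors $B(t)$ and $p_i$ into a single convex hull. The necessary condition places the origin in this hull, and the sufficient one, given strict feasibility, places it in the interior. To pass from one to the other, we make the hull full-dimensional and translate it. None of the results listed above is used. The only tools are Tietze's extension theorem and elementary facts about compact and convex sets in $R^N$.

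Several ingredients have earlier sources. For $l=1$, Cánovas, López, Parra and Toledo [5] describe stable solvability by the position of the origin relative to the same hull, up to sign; see also [6] for stability in the continuous scalar case. Our necessary condition is a form of Gordan's alternative (see [7]). The existence of properly minimal points for convex objectives with no common direction of recession is in Durier [8]. We obtain such points directly from a sum of exponentials, a known scalarization [9], followed by Geoffrion's estimate for positive weights [2]. The contribution of this note is the resulting short proof, together with the sharp condition on $|T|$.

## 1. A necessary condition and a sufficient condition

Let $S$ be the compact Hausdorff space obtained by adding to $T$ new isolated points $1,\dots,l$. Merge $B$ and $P$ into one continuous map

$$a:S\to R^N,\qquad a(t)=B(t)\quad(t\in T),\qquad a(i)=p_i\quad(i=1,\dots,l).$$

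Then $\theta$ is the space of all pairs $\sigma=(a,b)\in C(S,R^N)\times C(T)$, with the topology of uniform convergence. Denote by $H(a)$ the convex hull of $a(S)$. It is compact, since $a(S)$ is a compact subset of $R^N$.

**1.1. Definition.** A *Slater point* of $\sigma$ is a point $\bar x$ with $\langle B(t),\bar x\rangle<b(t)$ for all $t\in T$.

**1.2. Proposition.** *Let $\sigma=(a,b)\in\theta$.*

1) *If $\sigma\in LW$, then $0\in H(a)$.*

2) *If $\sigma$ has a Slater point and $0\in\operatorname{int}H(a)$, then $\sigma\in\operatorname{int}LP$.*

Proof. 1) If $0\notin H(a)$, strict separation gives $q\in R^N$ with $\langle a(s),q\rangle<0$ for all $s\in S$. Adding $q$ to any feasible point preserves feasibility and strictly decreases every objective. Hence $\sigma\notin LW$.

2) Let $\bar x$ be a Slater point. Since $T$ is compact and $H(a)$ contains a ball about the origin,

$$\min_{t\in T}\bigl(b(t)-\langle B(t),\bar x\rangle\bigr)>0,\qquad r:=\min_{\|x\|=1}\ \max_{s\in S}\,\langle a(s),x\rangle>0.\tag{$*$}$$

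With $\bar x$ fixed, both minima are Lipschitz functions of $(a,b)$, so $(*)$ holds throughout a neighbourhood of $\sigma$. It therefore suffices to show that every problem satisfying $(*)$ belongs to $LP$.

For such a problem $\sigma$ put

$$F(x)=\sum_{i=1}^l \exp\langle p_i,x\rangle .$$

If $x\in Z(\sigma)$ and $F(x)\le F(\bar x)$, then

$$r\|x\|\le\max_{s\in S}\,\langle a(s),x\rangle\le\max\{\|b\|_\infty,\ \log F(\bar x)\}.$$

These points $x$ thus form a compact set containing $\bar x$, and so $F$ attains its minimum over $Z(\sigma)$ at some point $x_0$. Put $\lambda_k=\exp\langle p_k,x_0\rangle>0$.

Given $x\in Z(\sigma)$, write $d_k=\langle p_k,x-x_0\rangle$. The segment from $x_0$ to $x$ is feasible, so differentiating $F$ along it at $x_0$ gives $\sum_k\lambda_kd_k\ge0$. If some $d_i<0$, it follows that $d_j:=\max_k d_k$ is positive and that

$$\lambda_i(-d_i)\le\sum_{k\ne i}\lambda_kd_k\le d_j\sum_k\lambda_k .$$

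Hence $x_0$ is properly minimal, with $M=\bigl(\sum_k\lambda_k\bigr)/\min_k\lambda_k$. ∎

## 2. Relations between the sets of solvable problems

We can now prove the main result. Since $l\ge1$, it contains Theorem 2.4 of [1].

**2.1. Theorem.** *If $|T|+l\ge N+1$, in particular if $|T|\ge N$, then*

$$\emptyset\ne\operatorname{int}LP\subset LP\subset LM\subset LW\subset\overline{\operatorname{int}LP}.$$

Proof. The inclusions $LP\subset LM\subset LW$ follow from the definitions. The problem with all data zero belongs to $LW$, so the last inclusion will also give $\operatorname{int}LP\ne\emptyset$. To prove that inclusion, let $\sigma=(a,b)\in LW$.

Choose distinct points $s_0,\dots,s_N\in S$. By Tietze's theorem there is a continuous $u:S\to R^N$ such that $u(s_0)=0$ and $u(s_1),\dots,u(s_N)$ is the standard basis. Put $a_\delta=a+\delta u$. The matrix with columns $a_\delta(s_k)-a_\delta(s_0)$, $k=1,\dots,N$, has the form $A+\delta I$ with $A$ fixed, so it is singular for at most $N$ values of $\delta$. Consequently, for all small $\delta>0$, the set $H(a_\delta)$ contains an $N$-dimensional simplex. Being convex, it lies in the closure of its interior.

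By part 1) of Proposition 1.2, the origin is a convex combination of values of $a$. The same combination of values of $a_\delta$ is a point of $H(a_\delta)$ of norm at most $\delta\|u\|_\infty$. We can therefore choose

$$v_\delta\in\operatorname{int}H(a_\delta),\qquad \|v_\delta\|\le\delta\|u\|_\infty+\delta .$$

Consider the problem

$$\sigma_\delta=(a_\delta-v_\delta,\ b+\delta).$$

Its hull $H(a_\delta)-v_\delta$ has the origin as an interior point, and every point of the nonempty set $Z(\sigma)$ is a Slater point of $\sigma_\delta$. By part 2) of Proposition 1.2, $\sigma_\delta\in\operatorname{int}LP$. Finally, $\sigma_\delta\to\sigma$ as $\delta\to0^+$. ∎

Proposition 1.2 also yields two complements, which are not needed for the theorem.

**2.2. Remark.** *If $|T|+l\le N$, then $LW$ is nowhere dense in $\theta$, and so $\operatorname{int}LP=\emptyset$.* Indeed, in this case the vectors $a(s)$, $s\in S$, are linearly independent for an open dense set of problems. Each such problem has $0\notin H(a)$ and hence lies outside $LW$. Thus the condition $|T|+l\ge N+1$ is necessary for the conclusion of Theorem 2.1.

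**2.3. Remark.** *With no restriction on $|T|$, the sets $LP$, $LM$ and $LW$ have the same interior. It consists of the problems that have a Slater point and satisfy $0\in\operatorname{int}H(a)$.* These problems lie in $\operatorname{int}LP$ by part 2) of Proposition 1.2. Conversely, let $(a,b)\in\operatorname{int}LW$. Then $(a,b-\delta)$ has a feasible point for some $\delta>0$, and this is a Slater point of $(a,b)$. Moreover, $(a-v,b)\in LW$ for all small $v\in R^N$, so part 1) gives $v\in H(a)$ for all such $v$.
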